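# Limits of overlap-based sample size calculations for observational studies with multiple treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang and Li calculate the sample size of a two-arm observational study from the treatment proportion, the Bhattacharyya overlap coefficient and a confounding coefficient. This paper examines how far that approach extends to $K$ treatments. We assume a multinomial logistic propensity score with jointly normal log-odds, and measure sample size through the asymptotic variance of the Hájek estimator. The treatment proportions and pairwise overlap coefficients then supply exactly as many equations as there are parameters. If every coefficient is at least 0.95, we show that they identify the propensity score distribution, for every $K$. Without a restriction on overlap they do not. For all sufficiently large $K$, we construct pairs of studies with identical inputs and no confounding in which the standardized variance of every comparison is an arbitrarily large number $V$ in one study and at least $V^{K^{c_0}}$ in the other, with $c_0>0$ an absolute constant. Polynomial growth of the exponent is the worst possible: with fixed proportions and diverging variances, the exponent for the largest variance never exceeds $K^4$. The examples have poor overlap, and the number of arms they need is not explicit.

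## 1 Introduction

The size of a study has to be chosen before its data exist. For a randomized trial, an effect size and an allocation ratio are enough. In an observational study, adjustment for confounding inflates the variance by an amount that depends on the distribution of the propensity score, and investigators can usually supply only a few summaries of that distribution. A theory of sample size calculation must therefore say which summaries suffice.

Existing methods ask for different information. Shook-Sa and Hudgens (2022) use design effects, which involve the distribution of the weights. Hong et al. (2026) use the sandwich variance of an estimator with an estimated propensity score. Liu, Yang and Li (2025), henceforth LYL, take the logit of the propensity score to be normal and recover its two parameters from the treatment proportion and the Bhattacharyya coefficient. Uniqueness of this recovery is one of their two criteria for an overlap measure, and they prove it for a Beta approximation. Related calibrations have since been used for time-to-event outcomes (Yang, Liu and Li, 2026), hybrid controlled trials (Zhu et al., 2026), and combinations of trials with observational data (Cui et al., 2026).

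Each of these calibrations compares two groups at a time. Yang et al. (2027) treat a three-treatment study as three two-group calculations, with a different overlap index. When all contrasts refer to one population, however, the weights involve the scores of all arms (Imbens, 2000; Li and Li, 2019). LYL list multiple treatments among the settings to which their approach should carry over. A parameter count supports this, since a logit-normal score on $K$ arms has one parameter for each free treatment proportion and one for each pair of arms. We know of no result on whether the resulting equations have a unique solution.

In this paper we show that they do under good overlap and that they do not in general. Within the logit-normal model, pairwise coefficients of at least 0.95 identify the score distribution for any number of arms (Theorem 1). Our main result is a counterexample for many arms and poor overlap (Theorem 2). Two studies can agree exactly in every input while one variance exceeds a high power of the other. Hence no formula in these inputs is accurate even to within a constant factor. The power grows polynomially with $K$, and Theorem 3 shows that, for fixed proportions and diverging variances, it cannot grow faster.

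## 2 Variance and sample size with multiple treatments

Each of $N$ independent units has covariates $X$, a treatment $Z\in\{1,\dots,K\}$ and potential outcomes $Y(1),\dots,Y(K)$. We assume SUTVA and unconfoundedness, and write $e_j=\Pr(Z=j\mid X)$. The estimands are the average treatment effects $\mathbb E\{Y(j)-Y(k)\}$. The following are the $K$-arm versions of the assumptions of LYL.

**(M1)** $e_j=e^{W_j}/S(W)$, where $S(w)=\sum_l e^{w_l}$ and the vector $W$ of linear predictors is normal with mean $\mu$.

**(M2)** $Y(j)=f(X)+\tau_j+\epsilon$, where $\mathbb E(\epsilon\mid X)=0$, $\mathbb V(\epsilon\mid W)$ is constant, and $(f(X),W)$ is jointly normal.

We call the law of $(e_1,\dots,e_K)$ under (M1) a *design*. It is specified by the differences $\mu_j-\mu_k$ and the variances $D_{jk}=\mathbb V(W_j-W_k)$. Write $d=\max_{j,k}D_{jk}$. When discussing a design we may take $W_j=\mu_j+b_j^\top X$ with $X$ standard normal, so that $D_{jk}=|b_j-b_k|^2$.

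The Hájek estimator of $\mathbb E\,Y(j)$ with the true scores has asymptotic variance $\mathbb E[\{Y(j)-\mathbb E\,Y(j)\}^2/e_j]$, and the estimators for different arms are asymptotically uncorrelated. Let $\rho_{jl}=\mathrm{cor}\{Y(j),W_l-W_j\}$ be the confounding coefficients. Since $1/e_j=\sum_l e^{W_l-W_j}$, the variance of a contrast, divided by $\mathbb V\{Y(j)\}$, is

$$\widetilde V_{jk}=v_j+v_k,\qquad v_j=\sum_{l=1}^K(1+\rho_{jl}^2D_{jl})\exp(\mu_l-\mu_j+D_{jl}/2).\tag{1}$$

The usual large-sample size for a one-sided test of level $\alpha$ and power $\beta$ at standardized effect $\widetilde\tau$ is

$$N_{jk}=\widetilde V_{jk}\,(z_{1-\alpha}+z_\beta)^2/\widetilde\tau^{\,2}.$$

For $K=2$ this is Theorem 2 of LYL. Throughout, "sample size" means this quantity.

The inputs that describe treatment assignment are

$$r_j=M_{jj},\qquad \phi_{jk}=\frac{M_{jk}}{(r_jr_k)^{1/2}},\qquad\text{where } M_{jk}=\mathbb E\,(e_je_k)^{1/2}.\tag{2}$$

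Here $r_j$ is the proportion in arm $j$. By Bayes' rule, $\phi_{jk}$ is the Bhattacharyya coefficient between the covariate distributions of arms $j$ and $k$. Both the design and the inputs $(r,\phi)$ have $K-1+\binom K2$ free coordinates.

## 3 What the overlap coefficients determine

### 3.1 Good overlap

LYL describe overlap as good when the coefficient exceeds 0.95. In that range their uniqueness criterion holds for any number of arms, with no Beta approximation.

**Theorem 1.** *Assume (M1), with any $K\ge2$. Every design satisfies*

$$\frac{D_{jk}}{1+d/4}\le 8\log\frac1{\phi_{jk}}\le D_{jk}.\tag{3}$$

*If $\phi_{jk}\ge0.95$ for all $j,k$, no other design has the same $(r,\phi)$. Under (M2), $(r,\phi,\rho)$ then determines every $\widetilde V_{jk}$.*

The proof is in Appendix A.1.

### 3.2 Arbitrary overlap

In the next theorem, $X$ is standard normal and $Y(j)=\tau_j+\epsilon$, with $\epsilon$ an independent standard normal variable. Thus (M1) and (M2) hold exactly, and $\rho=0$.

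**Theorem 2.** *There are absolute constants $K_0$ and $c_0>0$ with the following property. For every $K\ge K_0$ there are positive proportions $r$ and a sequence of pairs of $K$-arm designs such that:*

1. *both designs in each pair have proportions $r$, and they have the same overlap coefficients;*
2. *for all $j\ne k$, their variances satisfy $\widetilde V'_{jk}\to\infty$ and*
$$\widetilde V_{jk}\ge\big(\widetilde V'_{jk}\big)^{K^{c_0}}.$$

*Moreover, for every $C>1$ there is a $K$ for which this holds with $r_1=\dots=r_K=1/K$ and exponent $C$.*

The proof is in Section 4. A rule that sees only $(r,\phi,\rho)$ gives both studies the same size. If that size is adequate for the first study, it exceeds what the second needs by an unbounded factor.

The next result shows that a power, with an exponent polynomial in $K$, is the largest possible discrepancy. Write $\widetilde V_{\max}=\max_{j\ne k}\widetilde V_{jk}$.

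**Theorem 3.** *Fix $K$ and positive proportions $r$. Consider a sequence of pairs of studies satisfying (M1) and (M2), with proportions $r$ and with the same overlap coefficients within each pair. If $\widetilde V_{\max}\to\infty$, then eventually*

$$\widetilde V_{\max}\le\big(\widetilde V'_{\max}\big)^{K^4}.$$

The proof is in Appendix A.2.

**Remark 1.** Theorem 2 is not specific to the Hájek estimator. With its outcome model, $\widetilde V_{jk}=\mathbb E(1/e_j+1/e_k)$ is the semiparametric efficiency bound for the average treatment effect in the nonparametric model (Hahn, 1998; Cattaneo, 2010). The same conclusion therefore applies to efficient doubly robust estimators.

**Remark 2.** For $K=2$ the inputs identify the design at every level of overlap, as Cui et al. (2026) state. The reason is one-dimensional. With $y=e^{(W_1-W_2)/2}$, the inputs fix $\mathbb E\{p(y)/(1+y^2)\}$ for every quadratic $p$. Two different normal densities cross at most twice, so $p$ can be given the sign of their difference, which is a contradiction. The degenerate case $D_{12}=0$ is identified by (3).

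**Remark 3.** The failure is not caused by using too few inputs. Let $m_j=\mathbb E(X\mid Z=j)$, with $X$ standard normal. Because $\sum_jr_jm_j=0$, the proportions and the Mahalanobis distances $|m_j-m_k|$ determine the $m_j$ up to an orthogonal map. The vector $(r_j,r_jm_j)_j$ is the gradient of $(\mu,b)\mapsto\mathbb E\log S(W)$, which is strictly convex modulo common shifts. By this standard property of logistic regression, those $\binom K2$ distances and $r$ identify the design for every $K$.

## 4 Construction of the counterexample

The construction has three parts. We first find a study in which a rarely used additional arm can be placed in two ways that give the same inputs. We then multiply this ambiguity by taking products. Finally we add one arm with very poor overlap, which passes the ambiguity to every variance.

### 4.1 Rarely used arms

For a normal vector $U$ and a vector $\ell$ of the same length, define

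$$\Psi_j(\ell)=\log\mathbb E\frac{e^{(U_j+\ell_j)/2}}{S(U+\ell)},\qquad h(\ell)=\log\mathbb E\frac1{S(U+\ell)}.$$

The Jacobian of $\Psi$ is $I/2-Q(\ell)$, where $Q(\ell)$ is the stochastic matrix

$$Q_{jl}(\ell)=e^{-\Psi_j(\ell)}\,\mathbb E\frac{e^{(U_j+\ell_j)/2+U_l+\ell_l}}{S(U+\ell)^2}.$$

Let $(U,R)$ be jointly normal, and append to $U$ arms with linear predictors $R_a+\log\varepsilon$. As $\varepsilon\to0$,

$$\frac{M_{aj}}{\sqrt\varepsilon}\to G_{aj}=\mathbb E\frac{e^{(R_a+U_j)/2}}{S(U)},\qquad \frac{M_{ab}}{\varepsilon}\to G_{ab}=\mathbb E\frac{e^{(R_a+R_b)/2}}{S(U)}.$$

Put $\eta_a=\log\mathbb E\,e^{R_a/2}$, $c_a=\mathrm{Cov}(U,R_a)$ and $\Gamma=\mathrm{Cov}(R)$. Exponential tilting shifts the mean of a normal vector, so

$$\log G_{aj}=\eta_a+\Psi_j(c_a/2),\qquad \log G_{ab}=\eta_a+\eta_b+\frac{\Gamma_{ab}}4+h\Big(\frac{c_a+c_b}2\Big).\tag{4}$$

We call $(U,R)$ *nondegenerate* if $1/2$ is not an eigenvalue of any $Q(c_a/2)$.

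By (4), the overlap of a rare arm with the existing arms reveals $\Psi(c_a/2)$ only up to an additive constant. One might expect that raising the log-odds of a class of arms always raises that class's relative overlap with the rare arm. The central step is that this is false.

**Lemma 1.** *There is a centered normal vector $U$, whose law is invariant under a permutation group with two orbits $\mathcal A$ and $\mathcal B$, such that*

$$\psi(\ell)=\Psi_j(\ell\mathbf 1_{\mathcal A})-\Psi_k(\ell\mathbf 1_{\mathcal A}),\qquad j\in\mathcal A,\ k\in\mathcal B,\ \ell\in\mathbb R,$$

*satisfies $\psi(\ell_2)>\max\{\psi(\ell_1),\psi(\ell_3)\}$ for some $\ell_1<\ell_2<\ell_3$.*

For a normal vector $R$ with centered version $R^\circ$, let

$$\bar u_a(R)=\mathbb E\big[\{e^{R^\circ_a}/S(R^\circ)\}^{1/2}\big].$$

This is a continuous function of the variances $\mathbb V(R_a-R_b)$.

**Lemma 2.** *There are an integer $n_0$ and a number $q\in(0,1)$ such that, for every $m\ge1$, there are nondegenerate normal vectors $(U,R)$ and $(U,R')$ in $\mathbb R^{n_0^m}\times\mathbb R^{2^m}$ with $G=G'$ and $\bar u_a(R')\le q^m\,\bar u_a(R)$ for all $a$.*

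### 4.2 Exact agreement of the inputs

Normalize $W_1=0$. Let $\Theta_K$ be the convex set of parameters $\theta=(\mu,\Sigma)$ for which $(W_2,\dots,W_K)$ has nonsingular covariance $\Sigma$. Let $F(\theta)$ list the $M_{jk}$ with $j\le k$, omitting the redundant $M_{11}$. We call $\theta$ *regular* if the Jacobian of $F$ is invertible there. A *regular pair* consists of two regular points with the same value of $F$.

**Lemma 3.** *Let $(U,R)$ and $(U,R')$ be nondegenerate, with $G=G'$. Then there is a regular pair of designs, with arms indexed by the coordinates of $(U,R)$, in which the variances $D_{ab}$ among the appended arms are arbitrarily close to those of $R$ and $R'$ respectively.*

### 4.3 One arm with poor overlap

Suppose a further arm has a linear predictor with a large standard deviation $t$. Its overlap with arm $j$ is then approximately proportional to $t^{-1}$ times an expectation of $\sqrt{e_j}$. That expectation is not among the inputs, so an error in it becomes an error in $t$. The variances (1) are of order $\exp(t^2/2)$.

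**Lemma 4.** *Let $W,W'$ be the predictors of a regular pair with $K$ arms. Suppose that, for some set $J$ of arms and some $\kappa_0>0$,*

$$\bar u_j(W'_J)<\kappa_0\,\bar u_j(W_J)\qquad(j\in J).$$

*Then there are positive rational proportions $r$ and a sequence of pairs of $(K+1)$-arm designs, with proportions $r$ and the same overlap coefficients within each pair, such that when $\rho=0$,*

$$\widetilde V'_{jk}\to\infty,\qquad \liminf\frac{\log\widetilde V_{jk}}{\log\widetilde V'_{jk}}>\kappa_0^{-2}\qquad(j\ne k).$$

The four lemmas are proved in Appendices A.3–A.6.

*Proof of Theorem 2.* Apply Lemmas 2 and 3. Then apply Lemma 4, with $J$ the set of appended arms and $\kappa_0=2q^m$. This gives the conclusion for $K_m=n_0^m+2^m+1$ arms, with exponent $q^{-2m}/4$.

An arm can be split into $n$ copies with predictors $W_j-\log n$. This divides $r_j$ by $n$, multiplies $v_j$ by $n$, and leaves the other arms unchanged. Copies have overlap one with each other and inherit the other coefficients. Splitting therefore preserves the conclusion of Lemma 4.

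If $K_m\le K<K_{m+1}$, split one arm to reach $K$ arms. Since $K\le(n_0+3)^{m+1}$, the choice $c_0=\log(1/q)/\log(n_0+3)$ gives $K^{c_0}\le q^{-m-1}\le q^{-2m}/4$ for large $m$. For the last assertion, take $q^{-2m}/4\ge C$ and split all arms to a common size, which is possible because $r$ is rational. ∎

## 5 Discussion

Within the logit-normal model, the identification on which LYL's calculation rests extends to any number of arms under good overlap, but not to all multi-arm studies. Let $\phi^*$ be the infimum of the levels $\phi_0$ such that $\min\phi_{jk}\ge\phi_0$ guarantees identification for every $K$. Theorems 1 and 2 give $0<\phi^*\le0.95$. When overlap may be poor, the Mahalanobis distances of Remark 3 are an alternative for which uniqueness is guaranteed.

Our results have limits. The constants $K_0$ and $c_0$ are not explicit, and we expect the number of arms in our construction to be far beyond that of any real study. Theorem 2 rules out a general sufficiency theorem, but it does not show that three or four arms cause difficulty. The cases $3\le K<K_0$ with some coefficient below 0.95 remain open, as do the value of $\phi^*$ and the exact degree of the polynomial in Theorems 2 and 3. Theorem 1 concerns uniqueness, and does not say that arbitrarily chosen inputs correspond to a design.

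# Appendix

## A Proofs of Lemmas and Theorems

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\bar\Phi=1-\Phi$.

### A.1 Proof of Theorem 1

Fix $j\ne k$ and put $\Delta=W_j-W_k$. For $s\in[0,1]$, let $g_s=e_j^se_k^{1-s}$ and $\Lambda(s)=\log\mathbb E\,g_s$. Let $\mathbb E_s$ denote expectation after tilting by $g_s$. Then $\Lambda''(s)=\mathbb V_s(\Delta)$, and

$$\log\frac{r_j}{r_k}=\int_0^1\Lambda'(s)\,ds,\qquad \log\frac1{\phi_{jk}}=\frac12\int_0^1\min(s,1-s)\,\Lambda''(s)\,ds.\tag{5}$$

Under $\mathbb E_s$, the negative log density of $X$ has Hessian $I+\mathrm{Cov}(b_Z\mid X)$. This lies between $I$ and $(1+d/4)I$, because each unit projection of the $b_l$ has range at most $\sqrt d$. The lower bound on the Hessian gives the inequalities of Brascamp and Lieb (1976, Theorems 4.1 and 5.1):

$$\mathbb V_s(\chi)\le\mathbb E_s|\nabla\chi|^2\ \text{ for smooth }\chi(X),\qquad \mathbb E_s(\Delta-\mathbb E_s\Delta)^4\le3D_{jk}^2.\tag{6}$$

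The upper bound and the Cramér–Rao inequality give $\mathbb V_s(\Delta)\ge D_{jk}/(1+d/4)$. Also $\mathbb V_s(\Delta)\le D_{jk}$ by (6). Substitution in (5) proves (3).

Suppose two designs have the same inputs, with all $\phi_{jk}\ge0.95$. Applying (3) to a pair that attains $d$ gives $d/(1+d/4)\le0.411$, so $d\le d_0=0.46$ for both. Interpolate their means and covariances linearly in $t\in[0,1]$. Then $d\le d_0$ along the whole path.

Let a dot denote $d/dt$, and put $a=\dot\mu$ and $A=\dot D$. Write $\|A\|=\max|A_{jk}|$ and $\omega=\max(a_j-a_k)$. For a smooth $g$ with bounded derivatives that is invariant under common shifts, Gaussian interpolation gives

$$\frac d{dt}\mathbb E\,g(W)=\mathbb E\Big\{a^\top\nabla g-\tfrac14\operatorname{tr}(A\nabla^2g)\Big\}.$$

Let $p_s$ have entries $s$ and $1-s$ at $j$ and $k$, and zeros elsewhere. As functions of $W$,

$$\nabla g_s=g_s(p_s-e),\qquad \nabla^2g_s=g_s\{(p_s-e)(p_s-e)^\top-\operatorname{diag}(e)+ee^\top\}.$$

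Since $A$ has zero diagonal,

$$\dot\Lambda(s)=a^\top p_s-\tfrac12s(1-s)A_{jk}+\mathbb E_s\chi_s,\qquad \chi_s=-a^\top e+\tfrac12p_s^\top Ae-\tfrac12e^\top Ae.$$

Put $w=\partial_s\chi_s=\{(Ae)_j-(Ae)_k\}/2$, so that $|w|\le\|A\|$. Differentiation in $s$ gives

$$\dot\Lambda'=a_j-a_k-\tfrac12(1-2s)A_{jk}+\mathbb E_sw+\mathrm{Cov}_s(\Delta,\chi_s),\tag{7}$$

$$\dot\Lambda''=A_{jk}+2\,\mathrm{Cov}_s(\Delta,w)+\mathrm{Cov}_s\{(\Delta-\mathbb E_s\Delta)^2,\chi_s\}.\tag{8}$$

The gradients of $w$ and $\chi_s$ in $X$ have the form $\mathrm{Cov}(y_Z,b_Z\mid X)$. The vector $y$ is $(A_{j\cdot}-A_{k\cdot})/2$ for $w$, and $-a+Ap_s/2-Ae$ for $\chi_s$. Such a covariance has norm at most $(\max y-\min y)\sqrt{d_0}/4$. Hence

$$|\nabla w|\le\|A\|\sqrt{d_0}/2,\qquad |\nabla\chi_s|\le(\omega+3\|A\|)\sqrt{d_0}/4.$$

The proportions agree at $t=0$ and $t=1$, so (7) integrates to zero over $(s,t)$. With (6), this gives $\omega\le\|A\|+(\omega+3\|A\|)d_0/4$, that is,

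$$\omega+3\|A\|\le4\|A\|/(1-d_0/4).\tag{9}$$

The standard deviation of $(\Delta-\mathbb E_s\Delta)^2$ is at most $d_0\{3-(1+d_0/4)^{-2}\}^{1/2}<1.5\,d_0$. Thus (6), (8) and (9) yield

$$|\dot\Lambda''-A_{jk}|\le\Big(d_0+\frac{1.5\,d_0^{3/2}}{1-d_0/4}\Big)\|A\|\le0.99\,\|A\|.$$

The overlap coefficients also agree, so $\min(s,1-s)\dot\Lambda''$ integrates to zero over $(s,t)$. Choosing a pair with $|A_{jk}|=\|A\|$ forces $A=0$, and then (9) gives $\omega=0$. The two designs coincide. ∎

The same calculation at a single $t$ shows that every point of $\Theta_K$ with $d\le0.46$ is regular. The Jacobian determinant of $F$ is real analytic on the connected set $\Theta_K$. Therefore **regular points are dense in $\Theta_K$**.

### A.2 Proof of Theorem 3

All error terms are for fixed $K$ and $r$. Since $r_j\le\mathbb E\operatorname{expit}(W_j-W_l)$, we have $\Pr\{W_j-W_l>\log(r_j/2)\}\ge r_j/2$. Hence $|\mu_j-\mu_l|=O(1+\sqrt d)$, and (1) gives

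$$\log\widetilde V_{\max}=d/2+O(1+\sqrt d).\tag{10}$$

In particular $d\to\infty$. We compare $d$ with $d'$ by an isoperimetric argument. Let $\mathcal I=\varphi\circ\Phi^{-1}$, which is concave and satisfies $\mathcal I(p)\le\{p(1-p)\}^{1/2}$.

In the unprimed design, project the $b_l$ on the direction joining a pair that attains $d$. Two consecutive projections differ by some $\delta\ge\sqrt d/(K-1)$. Let $J$ be the set of arms above this gap, and put

$$g=\sum_{j\in J}e_j,\qquad r_J=\sum_{j\in J}r_j,\qquad \mathcal C=\sum_{j\in J,\,k\notin J}M_{jk}.$$

Let $x$ be the coordinate of $X$ in the chosen direction. Then $\partial_x\operatorname{logit}g\ge\delta$. Given the other coordinates, let $x_0$ be the value of $x$ at which $g=1/2$. We have

$$\sqrt{g(1-g)}\le\frac1{2\cosh\{\delta(x-x_0)/2\}},\qquad |g-\mathbf 1(x>x_0)|\le e^{-\delta|x-x_0|}.$$

Because $\varphi$ is bounded and Lipschitz, integration gives

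$$\mathbb E\sqrt{g(1-g)}\le\frac\pi\delta\,\mathbb E\,\varphi(x_0)+O(\delta^{-2}),\qquad \mathbb E\,\bar\Phi(x_0)=r_J+O(\delta^{-1}).$$

Jensen's inequality gives $\mathbb E\,\varphi(x_0)\le\mathcal I(r_J)+o(1)$. By the Cauchy–Schwarz inequality,

$$\mathcal C\le\frac K2\,\mathbb E\sqrt{g(1-g)}\le\frac{\pi K^2}{2\sqrt d}\{\mathcal I(r_J)+o(1)\}.$$

The primed design has the same $r_J$ and $\mathcal C$. Its function $g'=\sum_{j\in J}e'_j$ satisfies $|\nabla g'|\le\sqrt{d'}\,g'(1-g')$ and $\mathbb E\sqrt{g'(1-g')}\le\mathcal C$. The inequality of Bobkov (1997) states that $\mathcal I(\mathbb E\,g')\le\mathbb E\{\mathcal I(g')^2+|\nabla g'|^2\}^{1/2}$. It follows that

$$\mathcal I(r_J)\le(1+\sqrt{d'}/2)\,\mathcal C.$$

Since $\mathcal I(r_J)$ is bounded away from zero, $\sqrt d\le\{1+o(1)\}(\pi/4)K^2(\sqrt{d'}+2)$. Thus $d'\to\infty$, and (10) completes the proof because $\pi/4<1$. ∎

### A.3 Proof of Lemma 1

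For $\gamma>0$ and $\lambda\in\mathbb C$, define

$$f_\lambda(x)=\frac{\cosh\lambda x}{\cosh\gamma x},\qquad g_\lambda(x)=f_\lambda(x/2),\qquad \nu(dx)\propto\frac{\cosh(\gamma x/2)}{\cosh\gamma x}\,\varphi(x)\,dx,$$

with $\nu$ a probability measure. The functions $m_f(\lambda)=\int f_\lambda\,d\nu$ and $m_g(\lambda)=\int g_\lambda\,d\nu$ are entire. For real $\lambda$, put $\bar f_\lambda=f_\lambda/m_f(\lambda)$ and $\bar g_\lambda=g_\lambda/m_g(\lambda)$.

**Step 1. For large $\gamma$, some $\lambda_0\in\mathbb C$ has $m_g(\lambda_0)=0\ne m_f(\lambda_0)$.**

Write $\lambda=2\gamma+2z$, and omit the normalizing constant of $\nu$. As $\gamma\to\infty$,

$$m_g(\lambda)=2\int_0^\infty\{\cosh zx+\tanh(\gamma x)\sinh zx\}\varphi(x)\,dx\to2e^{z^2/2}\Phi(z),$$

locally uniformly in $z\in\mathbb C$. The entire function $\Phi$ has a zero. Otherwise, since $\Phi(z)+\Phi(-z)=1$, it would omit both 0 and 1, contrary to Picard's theorem. By Hurwitz's theorem, $m_g$ has zeros whose values of $z$ stay bounded as $\gamma\to\infty$.

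Next put $k(y)=2(y^4+y^3)/(y^2+1)^2$. It is bounded on $(0,\infty)$ and tends to 2 as $y\to\infty$. With $w=\gamma/2+2z$, evenness and completion of the square give

$$m_f(\lambda)=\int e^{wx}k(e^{\gamma x})\varphi(x)\,dx=e^{w^2/2}\int k\big(e^{\gamma(x+\gamma/2)}\big)\varphi(x-2z)\,dx=e^{w^2/2}\{2+o(1)\},$$

uniformly for bounded $z$. So $m_f$ does not vanish at those zeros when $\gamma$ is large. Fix such a $\gamma$.

**Step 2. There are finitely many real $\lambda_i$ and integers $a_i$ such that**

$$f=\sum_ia_i(\bar f_{\lambda_i}-1),\qquad g=\sum_ia_i(\bar g_{\lambda_i}-1)\qquad\text{satisfy}\qquad\int f(g-f)\,d\nu>0.\tag{11}$$

By rational approximation and scaling, real $a_i$ suffice. Let $\mathcal V$ be the closed real span of the pairs $(\bar f_\lambda-1,\bar g_\lambda-1)$, $\lambda\in\mathbb R$, in $L^2(\nu)\times L^2(\nu)$. Suppose that $\int f(g-f)\,d\nu\le0$ for all $(f,g)\in\mathcal V$.

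The map

$$\lambda\mapsto\big(m_g(\lambda)\{f_\lambda-m_f(\lambda)\},\ m_f(\lambda)\{g_\lambda-m_g(\lambda)\}\big)$$

is entire with values in the complexified space. It lies in $\mathcal V$ for real $\lambda$. By the identity theorem it lies in $\mathcal V+i\mathcal V$ for every $\lambda$. Evaluation at $\lambda_0$ shows that $(0,g_*)\in\mathcal V$, where $g_*=\operatorname{Re}g_{\lambda_0}$ has $\nu$-mean zero.

Adding arbitrary real multiples of $(0,g_*)$ to a pair in $\mathcal V$ must preserve the assumed inequality. Hence $\int f_\lambda g_*\,d\nu=0$ for all real $\lambda$. The even signed measure $g_*\,d\nu/\cosh\gamma x$ then has zero Laplace transform, so $g_*=0$. This contradicts the continuity of $g_*$ and $g_*(0)=1$.

**Step 3. Two classes of arms.**

For a class $\mathcal A$, put $S_{\mathcal A}=\sum_{j\in\mathcal A}e^{U_j}$ and $T_{\mathcal A}=\sum_{j\in\mathcal A}e^{U_j/2}$. Let $\mathbb E_{\mathcal A}$ denote expectation after tilting by $T_{\mathcal A}/S_{\mathcal A}$. Use the same notation for $\mathcal B$, and let $L=\log(S_{\mathcal A}/S_{\mathcal B})$. We construct two orbits for which

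$$\mathbb E_{\mathcal A}L>\mathbb E_{\mathcal B}L.\tag{12}$$

Assign to $\mathcal A$ the list of the $\lambda_i$ with $a_i>0$, each repeated $a_i$ times. Assign to $\mathcal B$ those with $a_i<0$, each repeated $|a_i|$ times. Take $n$ independent standard normal covariates. An arm of a class is specified by placing its list at distinct coordinates, placing $\gamma$ at all other coordinates, and choosing $n$ signs. The resulting vector is its coefficient $b_j$, and $U_j=b_j^\top X$. Signed permutations of the coordinates act transitively on each class.

Summing over signs gives, up to constant factors,

$$S_{\mathcal A}\propto\hat f_{\mathcal A}\prod_{i=1}^n\cosh\gamma X_i,\qquad T_{\mathcal A}\propto\hat g_{\mathcal A}\prod_{i=1}^n\cosh(\gamma X_i/2).$$

Here $\hat f_{\mathcal A}$ is the U-statistic that averages the product of the listed $\bar f_\lambda$ over distinct coordinates, and $\hat g_{\mathcal A}$ is its analogue for the $\bar g_\lambda$. An empty list gives the constant 1. Consequently $\mathbb E_{\mathcal A}$ has density $\pi_{\mathcal A}\propto\hat g_{\mathcal A}/\hat f_{\mathcal A}$ with respect to $\nu^{\otimes n}$.

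We now work under $\nu^{\otimes n}$. The kernels have mean one, and they and their reciprocals have all moments. Each U-statistic is therefore $1+O(n^{-1/2})$ in every $L^p$, and it equals its linear projection up to $O(n^{-1})$ in $L^2$ (Hoeffding, 1948). Its reciprocal is bounded in every $L^p$, by Jensen's inequality. Using

$$|\log x-(x-1)|\le\frac{(x-1)^2}x,\qquad \frac yx-1-(y-x)=\frac{(y-x)(1-x)}x,$$

we obtain, with remainders in $L^2$,

$$L=\text{const}+\frac1n\sum_if(X_i)+O(n^{-1}),\qquad \pi_{\mathcal A}-\pi_{\mathcal B}=\frac1n\sum_i(g-f)(X_i)+O(n^{-1}).$$

Hence $n(\mathbb E_{\mathcal A}L-\mathbb E_{\mathcal B}L)\to\int f(g-f)\,d\nu$. By (11), (12) holds for some finite $n$.

**Step 4. Failure of monotonicity.**

For any two orbits, averaging $e^{\Psi_j}$ within each orbit gives

$$\psi(\ell)=\text{const}-\ell/2+\log\mathbb E_{\mathcal A}\operatorname{expit}(\ell+L)-\log\mathbb E_{\mathcal B}\operatorname{expit}(-\ell-L).\tag{13}$$

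In particular, $\psi(\ell)=\ell/2+O(1)$ as $\ell\to-\infty$.

Take $n_1$ independent copies of the vector from Step 3. Form classes $\mathcal A^{n_1}$ and $\mathcal B^{n_1}$ by adding one predictor from each copy. These are again orbits. The sums $S$ and $T$ factorize, so under either tilted law the new $L$ is a sum of $n_1$ independent copies of the old one.

Let $\bar L$ be the midpoint of the two sides of (12). At $\ell=-n_1\bar L$ and at $\ell=-n_1\bar L+1$, both expectations in (13) tend to one as $n_1\to\infty$, by the law of large numbers. Thus $\psi(\ell+1)-\psi(\ell)\to-1/2$ at $\ell=-n_1\bar L$. For large $n_1$, take $\ell_2=-n_1\bar L$, $\ell_3=\ell_2+1$, and $\ell_1$ sufficiently negative. ∎

### A.4 Proof of Lemma 2

Let $U^0$ be the vector from Lemma 1, and let $n_0$ be its length. Put $U=s(U^0+\delta\xi\mathbf 1_{\mathcal A})$, with $\xi$ an independent standard normal variable. For small $\delta>0$ and $s$ near one, the conclusion of Lemma 1 still holds. Fix $\delta$.

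The quantities $\Psi$, $h$ and $Q$ at $\ell\mathbf 1_{\mathcal A}$ are real analytic in $(s,\ell)\in(0,\infty)\times\mathbb R$, because $(s,\ell)$ can be moved into a nonsingular normal density. Define

$$P_m(s;\ell_1,\dots,\ell_m)=\det\{I-2\,Q(\ell_1\mathbf 1_{\mathcal A})\otimes\dots\otimes Q(\ell_m\mathbf 1_{\mathcal A})\}.$$

As $s\to0$, each $Q$ tends to a stochastic matrix with identical rows, so $P_m\to-1$. We may therefore fix $s$ near one such that no $P_m(s;\cdot)$ vanishes identically.

A regular value of $\psi$ just below $\psi(\ell_2)$ is attained on both sides of the point $\ell_2$ of Lemma 1. Hence there are disjoint compact intervals $\mathcal J,\mathcal J^*$ and a diffeomorphism $\ell\mapsto\ell^*$ between them with $\psi(\ell)=\psi(\ell^*)$. For $\ell\in\mathcal J$ we define two systems, each with two rare arms $a=0,1$, through the parameters in (4).

* In the first, $\eta_0=\eta_1=0$, $c_0=c_1=2\ell\mathbf 1_{\mathcal A}$ and $\Gamma=TI_2$.
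* In the second, $\eta'_0=0$, $c'_0=2\ell\mathbf 1_{\mathcal A}$, $c'_1=2\ell^*\mathbf 1_{\mathcal A}$ and $\eta'_1=\Psi_j(\ell\mathbf 1_{\mathcal A})-\Psi_j(\ell^*\mathbf 1_{\mathcal A})$. The matrix $\Gamma'$ is chosen so that $G'_{ab}=G_{ab}$.

The value $\eta'_1$ does not depend on $j$, because $\psi(\ell)=\psi(\ell^*)$. Thus $G=G'$. The difference $\Gamma'-\Gamma$ is bounded on $\mathcal J$ and does not depend on $T$. For one large $T$, both systems are therefore realized, for every $\ell\in\mathcal J$, by multiples of $\xi$ plus independent normal vectors.

Comparing $\log G_{00}+\log G_{11}-2\log G_{01}$ in the two systems gives $\mathbb V(R_0-R_1)=2T$ and

$$\mathbb V(R'_0-R'_1)=2T+4\Big\{2h\Big(\frac{c'_0+c'_1}2\Big)-h(c'_0)-h(c'_1)\Big\}.$$

The function $\ell\mapsto h(\ell\mathbf 1_{\mathcal A})$ is concave, because marginals of log-concave functions are log-concave (Prékopa, 1973). It is analytic, has a finite limit at $-\infty$, and tends to $-\infty$ at $+\infty$. So it is strictly concave. By compactness, $\mathbb V(R'_0-R'_1)\ge2T+\delta_0$ on $\mathcal J$, for some $\delta_0>0$.

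For two arms whose difference has variance $D$, both values of $\bar u$ equal

$$\bar u(D)=\tfrac12\,\mathbb E\big[\{1+1/\cosh(\sqrt D\,\xi/2)\}^{1/2}\big],$$

which is strictly decreasing in $D$. Put $q=\bar u(2T+\delta_0)/\bar u(2T)<1$.

Now fix $m$. The zero set of $P_m(s;\cdot)$ has measure zero. We can therefore choose $\ell_1,\dots,\ell_m\in\mathcal J$ so that $P_m$ is nonzero at all $2^m$ points obtained by replacing some of the $\ell_i$ by $\ell_i^*$. Take independent systems as above at these $m$ values, and set

$$U_{j_1\dots j_m}=\sum_iU^{(i)}_{j_i},\qquad R_{a_1\dots a_m}=\sum_iR^{(i)}_{a_i},\qquad R'_{a_1\dots a_m}=\sum_iR'^{(i)}_{a_i}.$$

Then $G$ and $\bar u$ are products over $i$, and each matrix $Q(c_a/2)$ is the corresponding tensor product. This gives $G=G'$, nondegeneracy, and the bound $q^m$. ∎

### A.5 Proof of Lemma 3

Subtracting $U_1$ from all predictors changes neither $G$ nor

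$$Q_{jl}(c_a/2)=G_{aj}^{-1}\,\mathbb E\{e^{(R_a+U_j)/2+U_l}/S(U)^2\}.$$

So assume $U_1=0$, and omit this coordinate from covariance matrices. Add independent $\mathsf N(0,\delta^2)$ variables to all $R_a$ and $R'_a$, with $\delta>0$ small. This multiplies $G$ and $G'$ by the same factors and leaves the matrices $Q$ unchanged.

For a fixed law of $U$, formula (4) defines a map $(\eta,c,\Gamma)\mapsto\log G$, whether or not its argument comes from a covariance matrix. Its Jacobian is block triangular. The block for $\Gamma$ is $I/4$, and the block for arm $a$ is

$$(\dot\eta_a,\dot c_a)\mapsto\tfrac14\{I-2Q(c_a/2)\}(\dot c_a-4\dot\eta_a\mathbf 1).$$

Since $\dot c_{a1}=0$, nondegeneracy makes this invertible.

Replace $U$ by $\widetilde U=U+\zeta$. Here $\zeta_1=0$, and the rest of $\zeta$ is independent normal, with mean of norm at most $\epsilon$ and covariance $\Omega$ between $\epsilon I$ and $2\epsilon I$. These laws contain an open set of designs, so by Appendix A.1 we can choose $\widetilde U$ regular. The functions $\Psi$ and $h$, and their first derivatives, change by $O(\epsilon)$ locally uniformly. By the inverse function theorem, a change of $O(\epsilon)$ in $(\eta,c,\Gamma)$ restores the previous value of $G$ and keeps the Jacobian invertible. We do this in both systems.

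In each system, the resulting candidate covariance matrix of $(\widetilde U,R)$ is a positive semidefinite matrix plus

$$\begin{pmatrix}\Omega&O(\epsilon)\\O(\epsilon)&\delta^2I+O(\epsilon)\end{pmatrix}.$$

For small $\epsilon$ this is positive definite, by a Schur complement. Both systems are thus normal vectors with nonsingular covariance.

Finally consider the designs $(\widetilde U,R+\log\varepsilon)$, with all parameters allowed to vary. Divide $M_{aj}$ by $\sqrt\varepsilon$ and $M_{ab}$ by $\varepsilon$. As $\varepsilon\to0$, the rescaled input map converges locally in $C^1$ to $(F(\widetilde U),G)$, as is seen by differentiating the normal density and applying dominated convergence. The limit is block triangular. At our two points it has the same value and invertible Jacobians. For small $\varepsilon$, the rescaled map therefore takes that value near each point, with invertible Jacobian. Taking $\delta$, then $\epsilon$, then $\varepsilon$ small gives the required regular pair. ∎

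### A.6 Proof of Lemma 4

Let $(\theta_0,\theta'_0)$ be the regular pair. For a design $\theta$ and a shift $\ell$, put

$$u_j(\theta,\ell)=\mathbb E\big[\{e^{W_j+\ell_j}/S(W+\ell)\}^{1/2}\big].$$

Common shifts have no effect, so we may normalize $\ell_1=0$.

**Step 1. Matching the limiting overlap of the new arm.**

This step is of the kind used to invert market shares (Berry et al., 2013). The Jacobian of $\log u$ in $\ell$ is $(I-P)/2$, where $P$ is a stochastic matrix with positive entries. If $(I-P)\dot\ell$ is a constant vector, multiplication by the stationary distribution shows that it is zero. Then $\dot\ell$ is constant, and hence zero. Thus $(\ell,\kappa)\mapsto u(\theta,\ell)/\kappa$ is a local diffeomorphism into $(0,\infty)^K$.

This map is also proper, because $1/K\le\max_ju_j\le1$, while $u_j\to0$ whenever some $\ell_k-\ell_j\to\infty$. It is therefore onto.

Choose $\ell_0$ to center $W$ on $J$ and to be very negative off $J$. Then $y=u(\theta_0,\ell_0)$ satisfies $\bar u_j(W'_J)<\kappa_0y_j$ on $J$. Solve

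$$u(\theta'_0,\ell'_0)/\kappa'=y.$$

For any shift $\tilde\ell$, an index $j$ minimizing $\ell'_{0j}-\tilde\ell_j$ has $u_j(\theta'_0,\ell'_0)\le u_j(\theta'_0,\tilde\ell)$. Hence $\kappa'\le\max_ju_j(\theta'_0,\tilde\ell)/y_j$. Taking $\tilde\ell$ to center $W'$ on $J$ and to be sufficiently negative off $J$ gives $\kappa'<\kappa_0$.

**Step 2. The new arm.**

Let the parameters $(\theta,w,\ell,\kappa)$ range over small closed balls around $(\theta_0,0,\ell_0,1)$ and $(\theta'_0,0,\ell'_0,\kappa')$. For large $x$, there is a standard normal variable $\xi$, jointly normal with $W$, such that $\mathrm{Cov}(W,\xi)=\ell/x$ and $\mathbb V(\xi\mid W)\ge1/2$. Add an arm labelled $\dagger$, with

$$W_\dagger=\kappa t(\xi-\tilde x),\qquad\tilde x=x+w/x.$$

In terms of the old scores $e_j$ and $L=W_\dagger-\log S(W)$, the new inputs are

$$M_{jk}=\mathbb E\{\sqrt{e_je_k}\operatorname{expit}(-L)\},\qquad r_\dagger=\mathbb E\operatorname{expit}(L),\qquad M_{\dagger j}=\mathbb E\frac{\sqrt{e_j}}{2\cosh(L/2)}.$$

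The conditional density of $\xi$ given $W$ is bounded and Lipschitz, and $\int\{2\cosh(z/2)\}^{-1}dz=\pi$. So for fixed $x$, as $t\to\infty$ and uniformly on the balls,

$$M_{jk}\to\mathbb E\{\sqrt{e_je_k}\,\mathbf 1(\xi<\tilde x)\},\qquad r_\dagger\to\bar\Phi(\tilde x),\qquad tM_{\dagger j}\to\frac{\pi\varphi(\tilde x)}\kappa\,\mathbb E(\sqrt{e_j}\mid\xi=\tilde x).$$

Now let $x\to\infty$. The law of $W$ given $\xi=\tilde x$ converges to that of $W+\ell$. Both $\bar\Phi(\tilde x)/\bar\Phi(x)$ and $\varphi(\tilde x)/\varphi(x)$ converge to $e^{-w}$. Therefore the rescaled inputs

$$\Big((M_{jk})_{(j,k)\ne(1,1)},\ \frac{r_\dagger}{\bar\Phi(x)},\ \Big(\frac{tM_{\dagger j}}{\pi\varphi(x)}\Big)_j\Big)$$

are uniformly close, for large $x$ and all $t\ge t_0(x)$, to

$$H(\theta,w,\ell,\kappa)=\big(F(\theta),\ e^{-w},\ e^{-w}u(\theta,\ell)/\kappa\big).$$

By Step 1, $H$ has the same value $H_0$ and an invertible Jacobian at the two centers.

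**Step 3. Exact agreement and the variances.**

Choose the balls so small that $H$ is a diffeomorphism on each, and that every ratio of a $\kappa$ from the first ball to a $\kappa$ from the second exceeds $1/\kappa_0$. By Brouwer's fixed point theorem, there is a neighborhood of $H_0$ that is covered, on each ball, by every continuous map sufficiently close to $H$.

Fix a large $x$. Then fix a target in this neighborhood for which $r_2,\dots,r_K,r_\dagger$ are rational. For every large $t$, each ball contains a design that attains this target. The two designs have the same fixed rational proportions and the same matrix $M$.

As $t\to\infty$, the means and variances of the old predictors stay bounded, while

$$\mathbb E\,W_\dagger=O(t),\qquad D_{\dagger j}=\kappa^2t^2+O(t).$$

By (1), $\log v_j=\kappa^2t^2/2+O(t)$ for every arm, including $\dagger$. The ratio of the two values of $\kappa$ is bounded below by a number larger than $1/\kappa_0$, which proves the lemma. ∎
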